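# Limit Laws of Monte Carlo Dropout Near a Random Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Monte Carlo (MC) dropout, the pre-activations of a wide untrained neural network (NN) are Gaussian. Sicking et al. (2020) showed this and sketched an extension to trained NNs of width $n$, based on the weights moving by only $o(\sqrt n)$ in operator norm. We determine all limit laws that a displacement of size $r$ permits. For smooth rectifiers and any fixed depth of at least two hidden layers, there are four regimes. Below $r=n^{1/4}$ only the initial Gaussian occurs. Up to $n^{1/3}$ one obtains Gaussians plus series of independent Bernoulli variables. Up to $n^{1/2}$ one obtains every convolution of the initial Gaussian, and beyond that every law. The first two borders are located up to logarithmic factors and the third up to a constant. In particular, exponential tails first appear at $n^{1/3}$. In linear NNs, tails $\exp(-|\xi|^{2/m})$ with $m\ge2$ first appear at $n^{m/(2m+2)}$.

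## 1. Introduction

MC dropout (Gal & Ghahramani, 2016) estimates the uncertainty of a NN by evaluating it with fixed weights and random masks. The resulting distribution is often treated as Gaussian (Wang & Manning, 2013), although at finite width it can be multimodal (Le Folgoc et al., 2021). If the weights are unrestricted, two hidden layers suffice to approximate arbitrary mean and variance functions (Foong et al., 2020).

The closest earlier work is that of Sicking et al. (2020). They obtain a Gaussian limit for untrained NNs and suggest that it extends to trained ones because $\|W(t)-W(0)\|_{op}/\sqrt n\to0$. In experiments, however, they also find skewed and exponentially tailed distributions, which they model by products of Gaussians. They ask for the borders between these regimes and for further classes of limit laws.

We answer both questions in terms of the distance used in their sketch. To this end, we (i) classify the limit laws of all NNs within a given distance of a random initialization (Sec. 2). The main step is a lower bound: a displacement of nearly $n^{1/3}$ is needed before it can create interactions between mask variables. (ii) We give matching examples, which show that the condition $o(\sqrt n)$ guarantees a Gaussian convolution factor and nothing more (Sec. 3). (iii) For linear NNs we find the distance at which a product of $m$ Gaussians appears, for every $m$ up to the depth (Sec. 4).

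The scale $n^{1/4}$ is familiar as the limit of linearization in the parameters (Bai & Lee, 2020; Liu et al., 2020), and one of our steps adapts an argument of Liu et al. To our knowledge, the border at $n^{1/3}$ and the classes on its two sides are new.

## 2. Theoretical Analysis of Displaced Neural Networks

We use the architecture of Sicking et al. with $k\ge2$ hidden layers of width $n$ and a scalar output $F=f^{k+1}$:

$$f^1=\frac{W^1x}{\sqrt d}+b^1,\qquad g^\nu=z^\nu\odot\phi(f^\nu),\qquad f^{\nu+1}=\frac{W^{\nu+1}g^\nu}{\sqrt n}+b^{\nu+1}.\tag{1}$$

The mask entries $z^\nu_j$ are independent Bernoulli variables with keep rate $q=1-p\in(0,1)$. The depth, the rate and the input $x\in\mathbb R^d$ are fixed. A hidden neuron is the output of a truncated NN, so the results also cover any fixed pre-activation from the third layer on.

We use two conditions on the activation:

- **(S)** $\phi\not\equiv0$ has bounded continuous derivatives of orders one to four.
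- **(R)** $\phi$ is Lipschitz and $\phi(u)-\max(u,0)=o(|u|)$ as $|u|\to\infty$.

Softplus, GELU and SiLU satisfy both.

The initial parameters $\theta=(W^\nu,b^\nu)_\nu$ have independent standard normal entries. Their limiting dropout variance $\sigma^2$ is computed as follows. Set $K_1=K_1'=1+\|x\|^2/d$ and

$$K_{\nu+1}=1+q\,\mathbb E\,\phi(\xi)^2,\qquad K'_{\nu+1}=1+q^2\,\mathbb E\,\phi(\xi)\phi(\xi'),$$

where $(\xi,\xi')$ is centered Gaussian with variances $K_\nu$ and covariance $K'_\nu$. Then $\sigma^2=K_{k+1}-K'_{k+1}>0$.

For $r=r(n)$, let $\mathcal B(r)$ consist of all parameters $\tilde\theta$ with

$$\|\tilde W^\nu-W^\nu\|_{op}\le r,\qquad\|\tilde b^\nu-b^\nu\|_2\le r\qquad\text{for all }\nu.$$

The choice of $\tilde\theta$ may depend on $\theta$ and $x$ in any way. A tilde marks quantities of the displaced NN. We write $\Delta h=\tilde h-h$ and $D=\tilde F-F$, and $u\ll v$ means $u/v\to0$.

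For a probability law $\mu$ on $\mathbb R$, define

$$\gamma_n(\mu)=\inf_{\tilde\theta\in\mathcal B(r),\ s\in\mathbb R}d_L\big(\mathrm{Law}(\tilde F-s),\mu\big).\tag{2}$$

Here $d_L$ is the Lévy distance and the law is taken over the mask only, so $\gamma_n(\mu)$ is a function of $\theta$. We call $\mu$ *attainable* if $\gamma_n(\mu)\to0$ in probability. We call it *excluded* if $\mathbb P(\gamma_n(\mu)>c)\to1$ for some $c>0$.

Let $G,G_0,G_1,\dots$ be standard normal and $\zeta_1,\zeta_2,\dots$ be Bernoulli$(q)$, all independent.

**Theorem 1.** *Assume (S) and (R). There is a constant $C$ such that, in each of the following ranges, the listed laws are attainable and all others are excluded.*

| | Displacement | Limit laws |
|---|---|---|
| (a) | $r\le n^{1/4}/\log^Cn$ | $c_0+\sigma G$, with $c_0\in\mathbb R$ |
| (b) | $n^{1/4}\ll r\le n^{1/3}/\log^Cn$ | $c_0+\tau G+\sum_{j\ge1}c_j(\zeta_j-q)$, with $\tau\ge\sigma$ and $\sum_j c_j^2<\infty$ |
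| (c) | $n^{1/3}\ll r\ll n^{1/2}$ | $\sigma G+V$, with $V$ arbitrary and independent of $G$ |
| (d) | $r\ge2n^{1/2}$ | all laws |

Attainability is proven in Sec. 3 and needs only (R). Exclusion is proven in Appendix A and needs only (S).

Two facts drive the exclusion. First, $D$ is asymptotically independent of $F$ whenever $r\ll\sqrt n$, so no such displacement can cancel the initial noise. Second, for $1\le r\le n^{1/3}$, uniformly over the ball,

$$\min_{c}\operatorname{Var}\Big(D-\sum_{\nu,j}c^\nu_jz^\nu_j\Big)\le(\log n)^C\Big(\frac r{\sqrt n}+\frac{r^6}{n^2}\Big).\tag{3}$$

Thus the change in the output remains affine in the mask well after it has stopped being linear in the parameters.

The laws in (b) can be multimodal, and skewed if $q\ne1/2$. By Hoeffding's lemma they are all sub-Gaussian. Since Sicking et al. plot normalized pre-activations, we record that normalization does not move the border at $n^{1/3}$.

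**Corollary 1.** *Assume (S) and (R), and let the infimum in Eq. (2) also run over positive multiples of $\tilde F-s$. For $r\gg n^{1/3}$, every law is attainable. For $r\le n^{1/3}/\log^Cn$, every law that is not sub-Gaussian is excluded.*

## 3. Explicit Non-Gaussian Examples

In this section $o_P$ and $O_P$ refer to the joint law of $\theta$ and $z$. Consider a deterministic displacement of size $O(\rho)$ with $\rho\ll\sqrt n$. The vector $\Delta g^\nu$ has norm $O_P(\rho)$ by Eq. (6) below, and it is independent of $W^{\nu+1}$. Any fixed entry of $W^{\nu+1}\Delta g^\nu/\sqrt n$ is therefore conditionally Gaussian with vanishing variance. Hence, for fixed $i$,

$$\Delta f_i^{\nu+1}=\frac1{\sqrt n}\sum_j\Delta W^{\nu+1}_{ij}\tilde g^\nu_j+\Delta b_i^{\nu+1}+o_P(1).\tag{4}$$

Suppose this yields $D=V+o_P(1)$, where $V$ is a fixed function of finitely many mask entries. Resampling those entries changes $g^k$ by $O_P(1)$ in norm, and so changes $F$ by $o_P(1)$, by the same argument. Given $\theta$, the resampled output is independent of $V$ and has the law of $F$. By Lemma 1 below, the law of $\sigma G+V$ is attainable for all $r\gg\rho$. The attainable laws are closed under translations and weak limits, so it suffices to produce a dense family of variables $V$.

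**Bernoulli series.** Case (a) needs no displacement. For (b), fix $c_1,\dots,c_N$, let $\rho=n^{1/4}$, and set

$$\Delta b^k_j=\rho,\qquad\Delta W^{k+1}_{1j}=\rho c_j\qquad(j\le N).$$

By (R), $\tilde g^k_j=\rho(z_j^k+o_P(1))$. Eq. (4) gives $D=\sum_{j\le N}c_jz_j^k+o_P(1)$. Truncation approximates any series in (b). Many additional small coefficients approximate the extra Gaussian of variance $\tau^2-\sigma^2$.

**Arbitrary convolutions.** Fix integers $N,L$ and a function $\Theta:\{0,1\}^N\to\mathbb R$. Let $\rho=n^{1/3}$ and $\zeta=(z_1^{k-1},\dots,z_N^{k-1})$. Reserve disjoint sets $I_y$ of $L$ neurons in layer $k$, one for each $y\in\{0,1\}^N$. For $j\le N$ and $i\in I_y$, set

$$\Delta b_j^{k-1}=\rho,\quad\Delta W^k_{ij}=\rho(2y_j-1),\quad\Delta b_i^k=n^{1/6}(1-\|y\|_1),\quad\Delta W^{k+1}_{1i}=\frac{\rho\,\Theta(y)}{qL}.$$

Since $\rho^2/\sqrt n=n^{1/6}$, Eq. (4) and (R) give

$$\tilde f_i^k=n^{1/6}\big(1-\|\zeta-y\|_1+o_P(1)\big),\qquad\phi(\tilde f_i^k)=n^{1/6}\big(\mathbf 1\{\zeta=y\}+o_P(1)\big).$$

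Since $\rho\,n^{1/6}=\sqrt n$, a second application of Eq. (4) gives

$$D=\Theta(\zeta)\cdot\frac1{qL}\sum_{i\in I_\zeta}z_i^k+o_P(1).\tag{5}$$

As $L\to\infty$, the main term tends to $\Theta(\zeta)$. The atoms of $\zeta$ have mass at most $\max(p,q)^N$, so the laws of the variables $\Theta(\zeta)$ are weakly dense among all laws. This proves attainability in (c).

For (d), we additionally subtract the initial output weights, whose norm is $(1+o_P(1))\sqrt n$. Then $\tilde F-b^{k+1}$ itself is given by the right-hand side of Eq. (5).

For a given accuracy, the examples for (b) and (c) alter a bounded number of parameters. Each row or column of a square weight matrix has length about $\sqrt n$ and moves by $o(\sqrt n)$. All Pearson correlations between distinct rows, or distinct columns, therefore tend to zero as they do at initialization. Vanishing weight correlations are thus compatible with arbitrarily heavy tails.

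## 4. Refining the Picture: Linear Networks

In the toy model of Sicking et al., each layer contributes one more Gaussian factor, and $m$ factors give tails of the form $\exp(-c|\xi|^{2/m})$. The same exponents arise when the randomness comes from a prior on the weights (Vladimirova et al., 2019). For rectifiers, all these tails with $m\ge2$ become available together at $n^{1/3}$. In linear NNs they appear one at a time.

**Theorem 2.** *Let $\phi(u)=u$ and $2\le m\le k$. The law of $\sigma G_0+G_1\cdots G_m$ is attainable if $r\gg n^{m/(2m+2)}$ and excluded if $r\ll n^{m/(2m+2)}$. In the latter range, every law $\mu$ that is not excluded satisfies*

$$\mu(|\xi|>t)\le C_\mu\exp\big(-c_\mu t^{2/(m-1)}\big)\qquad\text{for some }c_\mu,C_\mu>0.$$

The exponents $1/3,\,3/8,\,2/5,\dots$ increase to $1/2$, and no logarithms are lost. Exclusion is proven in Appendix B.

For attainability, let $\rho=n^{m/(2m+2)}$ and $\ell=k-m+1$. Take $N$ even and $w_j=(-1)^j/\sqrt{pqN}$. Set $\Delta b_j^\ell=\rho$ and $\Delta W_{ij}^{\nu+1}=\rho w_j$ for $\ell\le\nu\le k$ and $i,j\le N$, with $i=1$ in the output layer. The variables $S_\nu=\sum_{j\le N}w_jz_j^\nu$ are independent, centered and of unit variance.

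The scale $\rho(\rho/\sqrt n)^s$ diverges for $s<m$ and equals one for $s=m$. Induction with Eq. (4) therefore gives

$$\Delta f_i^{\ell+s}=\rho(\rho/\sqrt n)^s\big(S_\ell\cdots S_{\ell+s-1}+o_P(1)\big),\qquad s\le m.$$

Hence $D=S_\ell\cdots S_k+o_P(1)$. Letting $N\to\infty$ proves the claim.

## 5. Discussion

We have determined how far the Gaussian limit of MC dropout can be extended from a bound on the displacement alone. For smooth rectifiers, Gaussianity survives up to $n^{1/4}$, sub-Gaussian tails up to $n^{1/3}$, and a Gaussian convolution factor up to $n^{1/2}$. The intermediate regimes rely on a small fraction of neurons with large activations. For bounded activations such as tanh, which Sicking et al. use in their main experiments, these regimes are absent (see the remark in Appendix A.1).

The exclusions apply to every training procedure that stays in the ball. The examples are constructed by hand, and we do not claim that gradient descent finds them. We leave open the critical scales and the logarithmic windows in Theorem 1. For ReLU we have proven attainability only.

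## A. Limit Theorems for Displaced Neural Networks

**Notation.** The symbols $\mathbf E$, $\operatorname{Var}$ and $L^s$ refer to the mask, and $\mathbf E_W$ refers to $\theta$. "With high probability" (w.h.p.) means on events for $\theta$ whose probability tends to one. Constants depend only on $k,q,\phi$ and $x$. We write $u\preceq v$ if $|u|\le(\log n)^Cv$ for large $n$. An unmarked norm is Euclidean for vectors and the operator norm for matrices, and $\|\cdot\|_{HS}$ is the Frobenius norm. Enlarging $r$ if necessary, we assume $1\le r\le\sqrt n$, and we put $\epsilon=r/\sqrt n$.

For $\nu\ge2$ let $A^\nu=W^\nu/\sqrt n$ and $B^\nu=\Delta A^\nu$, so that $\|B^\nu\|\le\epsilon$. Hidden neurons are indexed by $\alpha=(\ell,j)$, and $a_\alpha=\phi(f_j^\ell)$. Let $J^\nu=\operatorname{diag}(z^\nu\odot\phi'(f^\nu))$. The gradients $\delta^\nu=\partial F/\partial g^\nu$ satisfy

$$\delta^k=(A^{k+1})^\top,\qquad\delta^{\nu-1}=(A^\nu)^\top J^\nu\delta^\nu.$$

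We stack the activations and gradients into vectors $a,\delta\in\mathbb R^{kn}$.

For a function $h$ of the mask, put $\partial_\alpha h=h|_{z_\alpha=1}-h|_{z_\alpha=0}$. The change of $h$ when $z_\alpha$ is flipped is $\nabla_\alpha h=(1-2z_\alpha)\partial_\alpha h$. The matrix with columns $\nabla_\alpha h$ is denoted by $\nabla h$.

**Tools.** We use three standard facts.

- **(T1)** For $s\ge2$, $\|h-\mathbf Eh\|_{L^s}\le C\sqrt s\,\big\|\|\nabla h\|\big\|_{L^s}$ (Boucheron et al., 2005).
- **(T2)** A polynomial of degree $m$ in the mask satisfies $\|h\|_{L^s}\le(C\sqrt s)^m\|h\|_{L^2}$ for $s\ge2$ (O'Donnell, 2014, Ch. 10). By the Paley–Zygmund inequality, a tight sequence of such polynomials is therefore bounded in $L^2$.
- **(T3)** A matrix whose absolute row and column sums are at most $c$ has norm at most $c$ (Schur's test).

**Basic bounds.** Let $\Omega$ be the event that $\|A^\nu\|\le3$ and $\|b^\nu\|,\|f^1\|\le C\sqrt n$ for all $\nu$. It holds w.h.p. On $\Omega$, induction over the layers gives, for all masks and all $\tilde\theta\in\mathcal B(r)$,

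$$\|a\|,\|\tilde a\|\le C\sqrt n,\qquad\|\Delta f^\nu\|,\|\Delta a\|\le Cr.\tag{6}$$

This needs only a Lipschitz $\phi$. Under (S) we have $\|\delta\|\le C$ and $|\Delta J_{ii}^\nu|\le C\min(1,|\Delta f_i^\nu|)$, and the backward recursion yields

$$\|\Delta\delta\|\le C\epsilon+C\sum_\nu\|\Delta J^\nu\delta^\nu\|.\tag{7}$$

The event $\Omega$ is an intersection of conditions on single layers. Whenever we condition on lower layers, we keep only the conditions that concern them.

Given the mask and the hidden layers, $\delta_\alpha$ and $\partial_\alpha F$ are centered Gaussians with variances at most $C/n$ and $Ca_\alpha^2/n$. Given the layers below it, $f_\alpha$ is centered Gaussian with bounded variance. Consequently

$$\Xi:=n\,\mathbf E\sum_\alpha\big(\delta_\alpha^4+(\partial_\alpha F)^4\big)\qquad\text{satisfies}\qquad\mathbf E_W[\mathbf 1_\Omega\Xi]\le C.\tag{8}$$

The exclusions follow from three lemmas. The first is the limit theorem of Sicking et al. in the form we need. We include a short proof by the method of Diaconis & Freedman (1984).

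**Lemma 1.** *For Lipschitz $\phi$, $d_L(\mathrm{Law}(F-\mathbf EF),\mathcal N(0,\sigma^2))\to0$ in probability.*

*Proof.* Run the NN with two independent masks, marking the second by a prime. Given the lower layers, the pairs $(f_i^\nu,f_i'^\nu)$ are i.i.d. centered Gaussians. Induction with Chebyshev's inequality gives

$$1+\|g^k\|^2/n\to K_{k+1},\qquad1+\langle g^k,g'^k\rangle/n\to K'_{k+1}$$

in probability. These quantities are bounded on $\Omega$, so we may average them over either mask. For $u=(g^k-\mathbf Eg^k)/\sqrt n$, it follows that $\|u\|^2\to\sigma^2$ and $\langle u,u'\rangle\to0$ in probability.

Now $F-\mathbf EF=W^{k+1}u$. Its characteristic function $\chi(t)$ satisfies

$$\mathbf E_W\chi=\mathbf E_W\mathbf E\,e^{-t^2\|u\|^2/2}\to e^{-\sigma^2t^2/2},\qquad\mathbf E_W|\chi|^2=\mathbf E_W\mathbf E\,e^{-t^2\|u-u'\|^2/2}\to e^{-\sigma^2t^2}.$$

Thus $\chi(t)\to e^{-\sigma^2t^2/2}$ in probability for every $t$, which implies the claim. ∎

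**Lemma 2.** *Assume (S) and $r\ll\sqrt n$. W.h.p., uniformly in $\tilde\theta\in\mathcal B(r)$ and $t\in\mathbb R$,*

$$\big|\mathbf Ee^{it\tilde F}-\mathbf Ee^{itF}\,\mathbf Ee^{itD}\big|\le(1+t^2)\,o(1).$$

**Lemma 3.** *Assume (S) and $r\le n^{1/3}$. W.h.p., all $\tilde\theta\in\mathcal B(r)$ satisfy $\operatorname{Var}D\preceq r^4/n$ and Eq. (3).*

We prove these in A.1 and A.2, after deducing the results of Sec. 2.

*Proof of the exclusions in Theorem 1.* Suppose $\mu$ is not excluded. Along a subsequence we can then choose $\theta_n$ satisfying the conclusions of the applicable lemmas, together with $\tilde\theta_n\in\mathcal B(r)$ and shifts $s_n$, such that $\tilde F-s_n\Rightarrow\mu$. Put $V_n=D+\mathbf EF-s_n$. By Lemmas 1 and 2,

$$\mathbf Ee^{itV_n}\to\hat\mu(t)\,e^{\sigma^2t^2/2}.$$

The limit is continuous at zero. By Lévy's continuity theorem, $V_n\Rightarrow V$ for some $V$, and $\mu$ is the law of $\sigma G+V$. This settles (c). In range (a), Lemma 3 gives $\operatorname{Var}V_n\to0$, so $V$ is constant.

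In range (b), Eq. (3) shows that $V$ is a weak limit of sums $c_{n0}+\sum_{j\ge1}c_{nj}(\zeta_j-q)$. By (T2), $\sum_{j\ge0}c_{nj}^2$ is bounded. Order the coefficients with $j\ge1$ by decreasing modulus. Pass to a subsequence along which $c_{nj}\to c_j$ for each $j$ and $\sum_jc_{nj}^2$ converges. Choose $N_n\to\infty$ so slowly that $\sum_{j\le N_n}(c_{nj}-c_j)^2\to0$.

The terms with $j\le N_n$ converge in $L^2$ to $c_0+\sum_jc_j(\zeta_j-q)$. The remaining terms are independent of these, and their coefficients are $O(N_n^{-1/2})$. By Lindeberg's theorem their sum tends to a possibly degenerate Gaussian. Hence $\mu$ is listed in (b). ∎

*Proof of Corollary 1.* For $r\gg n^{1/3}$, the law of $(\sigma G+\omega V)/\omega$ is attainable for every $V$ and every $\omega>0$. Now let $\omega\to\infty$.

For exclusion, take a subsequence as above with $(\tilde F-s_n)/\omega_n\Rightarrow V$ and $\omega_n\to\omega\in[0,\infty]$. If $\omega<\infty$, the law of $\omega V$ is listed in (b). This forces $\omega>0$, and $V$ is sub-Gaussian. If $\omega=\infty$, then $(F-\mathbf EF)/\omega_n\to0$ in probability. By Eq. (3), $V$ is then a limit of affine functions of the mask, so it is sub-Gaussian by (T2). ∎

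### A.1. Persistence of the Gaussian Component

For $M\ge1$, let $T=T(z)=\{\alpha:|a_\alpha|,|\tilde a_\alpha|\le M\}$ be the set of neurons of moderate size. We first show that their masks have little influence on $D$.

**Lemma 4.** *Assume (S). On $\Omega$, all $\tilde\theta\in\mathcal B(r)$ satisfy*

$$\mathbf E\sum_{\alpha\in T}(\partial_\alpha D)^2\le CM^C(1+\sqrt\Xi)\,\epsilon.$$

*Proof.* Fix $z$, and let $U^\nu$ consist of the columns $\alpha\in T$ of $\nabla f^\nu$. Put $\psi(f,u)=\phi(f+u)-\phi(f)-\phi'(f)u$. Then $U^1=0$ and

$$U^{\nu+1}=A^{\nu+1}(J^\nu U^\nu+R^\nu),\qquad R^\nu_{i\alpha}=z_i^\nu\psi(f_i^\nu,U^\nu_{i\alpha})+\mathbf 1\{\alpha=(\nu,i)\}(1-2z_\alpha)a_\alpha.\tag{9}$$

Since $|\psi(f,u)|\le Cu^2$, the absolute row and column sums of $R^\nu$ are at most $C\|U^\nu\|^2+M$. By (T3) and induction, these sums and $\|U^\nu\|$ are at most $CM^C$. The same holds for the displaced NN.

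Bounding the two partial derivatives of $\psi$ gives

$$|\psi(\tilde f,\tilde u)-\psi(f,u)|\le C\min(1,|u|+|\tilde u|)\,|\Delta u|+C\min(|u|,u^2)\,|\Delta f|.\tag{10}$$

Using the first entry of each minimum and Eq. (6), we get

$$\|\Delta R^\nu\|_{HS}\le C\|\Delta U^\nu\|_{HS}+CM^Cr.$$

Moreover, $\|\Delta J^\nu\|_{HS}\le Cr$ and $\|B^\nu\|_{HS}\le r$. Induction in Eq. (9) therefore gives $\|\Delta U^\nu\|_{HS}\le CM^Cr$.

Let $\varrho_i=\sum_\alpha|\Delta R^\nu_{i\alpha}|$. The second entry of each minimum in Eq. (10) and the Cauchy–Schwarz inequality give

$$\varrho_i\le CM^C\big(\|\Delta U^\nu_{i\cdot}\|+|\Delta f_i^\nu|\big),$$

so $\|\varrho\|\le CM^Cr$. The absolute column sums of $\Delta R^\nu$ are at most $CM^C$. Applying Cauchy–Schwarz in each column, we obtain

$$\|(\delta^\nu)^\top\Delta R^\nu\|^2\le CM^C\sum_i(\delta_i^\nu)^2\varrho_i\le CM^Cr\|\delta\|_4^2.$$

Similarly, $\|\Delta J^\nu\delta^\nu\|^2\le C\sum_i(\delta_i^\nu)^2|\Delta f_i^\nu|\le Cr\|\delta\|_4^2$, which bounds $\Delta\delta$ through Eq. (7).

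Unrolling Eq. (9) gives $U^{k+1}=\sum_\nu(\delta^\nu)^\top R^\nu$. Hence

$$\sum_{\alpha\in T}(\partial_\alpha D)^2=\Big\|\sum_\nu\big[(\Delta\delta^\nu)^\top\tilde R^\nu+(\delta^\nu)^\top\Delta R^\nu\big]\Big\|^2\le CM^C\big(\epsilon^2+r\|\delta\|_4^2\big).$$

The claim follows from $\mathbf E\|\delta\|_4^2\le\sqrt{\Xi/n}$. ∎

*Remark.* If $\phi$ is bounded, then $T$ contains all neurons for a constant $M$. By (T1), $\operatorname{Var}D\to0$ for all $r\ll\sqrt n$, so only the laws in (a) occur in that whole range.

*Proof of Lemma 2.* Take $M=\epsilon^{-c}$ with a small constant $c>0$. By Eq. (8), $\Omega\cap\{\Xi\le M\}$ holds w.h.p. Order the neurons layer by layer. Revealing the mask in this order gives the discrete Clark formula (see Privault, 2008):

$$e^{itF}-\mathbf Ee^{itF}=\sum_\alpha(z_\alpha-q)H_\alpha,\qquad H_\alpha=\mathbf E\big[\partial_\alpha e^{itF}\,\big|\,z_\beta,\ \beta<\alpha\big].$$

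By Jensen's inequality, $\mathbf E\sum_\alpha|H_\alpha|^4\le t^4M/n$. We multiply the formula by $e^{itD}$, take expectations, and split the sum according to $T$.

Although $T$ is random, the event $\{\alpha\in T\}$ depends only on the masks of earlier layers. The terms with $\alpha\notin T$ are therefore martingale differences. By Eq. (6) there are at most $Cn/M^2$ of them. Their sum has second moment

$$pq\,\mathbf E\sum_{\alpha\notin T}|H_\alpha|^2\le(Cn/M^2)^{1/2}(t^4M/n)^{1/2}\le Ct^2M^{-1/2},$$

so they contribute at most $C|t|M^{-1/4}$.

For the other terms, $\mathbf 1\{\alpha\in T\}H_\alpha$ does not depend on $z_\alpha$. Averaging over $z_\alpha$ shows that they contribute

$$pq\,\mathbf E\sum_{\alpha\in T}H_\alpha\,\partial_\alpha e^{itD}.$$

By Cauchy–Schwarz and Lemma 4, this has modulus at most $Ct^2M^C\sqrt\epsilon$. Both contributions vanish if $c$ is small enough. ∎

### A.2. Affine Structure Below $n^{1/3}$

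It remains to control the large neurons. We show that the effect of dropping one of them is its activation times an almost deterministic slope. Put $\kappa=\mathbf E\Delta\delta$ and $\eta=1+r^2/\sqrt n$.

**Lemma 5.** *Assume (S) and $r\le n^{1/3}$. W.h.p., the following hold for all $\tilde\theta\in\mathcal B(r)$.*

*(i) $\|\kappa\|\preceq\epsilon$, $\operatorname{Var}D\preceq r^4/n$, and $\operatorname{Var}\tilde a_\alpha\preceq\eta^2$ for all $\alpha$.*

*(ii) Outside a set of masks of probability at most $n^{-10}$, all $\alpha$ satisfy $|f_\alpha|\le\log^2n$ and*

$$\partial_\alpha\tilde F-\kappa_\alpha\tilde a_\alpha\preceq|\tilde a_\alpha|\,\eta/\sqrt n.$$

*Proof.* We treat the slope $\delta_\alpha$ as the output of a network with two channels. Fix $\alpha=(\ell,j)$. Let $v^\nu=\sqrt n\,\partial f^\nu/\partial g_j^\ell$, so that $v^\nu=0$ for $\nu\le\ell$ and $v^{k+1}=\sqrt n\,\delta_\alpha$. Put $X^\nu=(f^\nu,v^\nu)$ and $\Phi(f,v)=(\phi(f),\phi'(f)v)$. Then

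$$Y^\nu=z^\nu\odot\Phi(X^\nu)+\mathbf 1\{\nu=\ell\}(0,\sqrt n\,e_j),\qquad X^{\nu+1}=A^{\nu+1}Y^\nu+(b^{\nu+1},0).$$

Here $\Phi$ acts on each neuron and $A^{\nu+1}$ acts on each channel. For norms we regard these arrays as vectors. On $\Omega$ we have $\|Y^\nu\|\le C\sqrt n$.

An *observable* $O$ is an entry of some $X^\lambda$ with $\lambda\le k+1$, for some $\alpha$. There are at most $Cn^2$ observables. The gradients $\Gamma^\nu=\partial O/\partial X^\nu$ and $P^\nu=\partial O/\partial Y^\nu$ start from a constant unit vector $\Gamma^\lambda$ and satisfy

$$P^\nu=(A^{\nu+1})^\top\Gamma^{\nu+1},\qquad\Gamma_i^\nu=z_i^\nu\,\Phi'(X_i^\nu)^\top P_i^\nu\qquad(\nu<\lambda).$$

*Step 1: regular masks.* Call $z$ regular if, for all $\alpha$, $O$ and $\nu$,

$$\|X^\nu\|_\infty\le\log^2n,\qquad\|P^\nu\|_\infty\le(\log n)^{C_0}/\sqrt n,$$

where $C_0$ is a large constant. This condition does not involve $\tilde\theta$, and it implies $\|\Gamma^\nu\|\preceq1$.

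Given the mask and the lower layers, each entry of $X^\nu$ is centered Gaussian with bounded variance. Each entry of $P^\nu$ is the product of a row of $A^\lambda$ with a vector determined by the layers below $\lambda$. That vector has norm $\preceq1$ if those layers obey the bound on $X$. Gaussian tail bounds and a union bound show that $\Omega\cap\{z\text{ irregular}\}$ has joint probability at most $e^{-c\log^4n}$.

By Markov's inequality, w.h.p. $\Omega$ holds and the irregular masks have probability at most $e^{-\log^3n}$. We fix such a $\theta$. All quantities below are bounded by $n^C$ for every mask. Irregular masks thus contribute at most $n^Ce^{-\log^2n}$ to any $L^s$ norm with $s\le\log n$, which is negligible.

*Step 2: linearization.* Define

$$\Lambda=\langle\Gamma^1,\Delta X^1\rangle+\sum_{\nu<\lambda}\big\langle\Gamma^{\nu+1},B^{\nu+1}Y^\nu+(\Delta b^{\nu+1},0)\big\rangle.$$

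We claim that, for regular $z$,

$$\Delta O-\Lambda\preceq r^2/\sqrt n,\tag{11}$$

and that this remains true if $z_\alpha$ is replaced by any number in $[0,1]$ in the displaced NN only. As in Liu et al. (2020), the idea is to pair a second-order remainder with a gradient of small supremum norm.

If $|v|\le\log^2n$, then for $X=(f,v)$ and arbitrary $\tilde X\in\mathbb R^2$,

$$|\Phi(\tilde X)-\Phi(X)|\preceq|\Delta X|,\qquad|\Phi(\tilde X)-\Phi(X)-\Phi'(X)\Delta X|\preceq|\Delta X|^2.$$

For the second component, both bounds follow from the identity

$$\phi'(\tilde f)\tilde v-\phi'(f)v=\phi'(\tilde f)\Delta v+v\big(\phi'(\tilde f)-\phi'(f)\big).$$

Replacing $z_\alpha$ changes a single entry of $\tilde Y^\ell$, by at most $|\tilde a_\alpha|\preceq r$. By induction, $\|\Delta X^\nu\|,\|\Delta Y^\nu\|\preceq r$. Hence the remainder $Z^\nu=\Delta Y^\nu-z^\nu\odot\Phi'(X^\nu)\Delta X^\nu$ satisfies $\|Z^\nu\|_1\preceq r^2$. Telescoping $\langle\Gamma^\nu,\Delta X^\nu\rangle$ over the layers gives the exact identity

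$$\Delta O-\Lambda=\sum_{\nu<\lambda}\Big(\langle P^\nu,Z^\nu\rangle+\langle\Gamma^{\nu+1},B^{\nu+1}\Delta Y^\nu\rangle\Big).$$

Each term is $\preceq r^2/\sqrt n$, which proves Eq. (11).

*Step 3: concentration of $\Lambda$.* Fix a regular $z$. Call an $\mathbb R^n$-valued function $u$ of the mask *tame* if $\|u\|_\infty\preceq1$ and $\|\nabla u\|\preceq1$ at $z$. The vectors $z^\nu$ are tame.

If $u$ and $w$ are tame, then so are $u\odot w$, $\phi(u)$, $\phi'(u)$ and $\phi''(u)$. Indeed, their flip matrices consist of diagonal multiples of $\nabla u$ and $\nabla w$ plus a remainder. The entries of the remainder are bounded by $C\big((\nabla u)_{i\beta}^2+(\nabla w)_{i\beta}^2\big)$, so (T3) applies to it.

Adding a constant vector, or multiplying by $A^\nu$ or its transpose, preserves the bound on $\nabla u$. Regularity supplies the supremum bounds for $X^\nu$ and $\sqrt nP^\nu$. A forward and then a backward induction therefore give

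$$\|\nabla Y^\nu\|\preceq1,\qquad\|\nabla\Gamma^\nu\|\preceq n^{-1/2}.$$

Omitting layer indices, flipping $z_\beta$ changes a summand of $\Lambda$ by

$$\langle\nabla_\beta\Gamma,BY+(\Delta b,0)\rangle+\langle\Gamma,B\nabla_\beta Y\rangle+\langle\nabla_\beta\Gamma,B\nabla_\beta Y\rangle.$$

As vectors indexed by $\beta$, the first two terms have norm $\preceq\epsilon$, and so does $\langle\nabla_\beta\Gamma^1,\Delta X^1\rangle$. The third term has $kn$ entries, each $\preceq\epsilon/\sqrt n$. Thus $\|\nabla\Lambda\|\preceq\epsilon$.

Applying (T1) with $s=\log n$ gives $\|\Lambda-\mathbf E\Lambda\|_{L^s}\preceq\epsilon$. By Markov's inequality, $\Lambda-\mathbf E\Lambda\preceq\epsilon$ outside a set of masks of probability at most $n^{-20}$.

*Step 4: conclusion.* Steps 2 and 3 give $\operatorname{Var}\Delta O\preceq r^4/n$ for every observable. Taking $O=F$ bounds $\operatorname{Var}D$. Taking $O=f_\alpha$, and using $\operatorname{Var}f_\alpha\preceq1$ and the Lipschitz property of $\phi$, bounds $\operatorname{Var}\tilde a_\alpha$. For regular masks $\|\delta\|_\infty\preceq n^{-1/2}$, so Eq. (7) gives $\|\Delta\delta\|\preceq\epsilon$. This proves (i).

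For (ii), take $O=\sqrt n\,\delta_\alpha$ and use

$$\partial_\alpha\tilde F=\tilde a_\alpha\int_0^1\tilde\delta_\alpha\big|_{z_\alpha=s}\,ds.$$

For regular masks $O\preceq1$, so Step 2 gives $\sqrt n\,\tilde\delta_\alpha|_{z_\alpha=s}-\Lambda\preceq\eta$ uniformly in $s$. Averaging Eq. (11) gives $\mathbf E\Lambda-\sqrt n\,\kappa_\alpha\preceq\eta$. Step 3 and a union bound over $\alpha$ complete the proof. ∎

*Proof of Lemma 3.* The variance bound is part of Lemma 5. For Eq. (3), we may assume $\Xi\le\log n$ by Eq. (8). Take $M=\log^3n$ and $c_\alpha=\kappa_\alpha\mathbf E\tilde a_\alpha$. By (T1), it suffices to bound $\mathbf E\sum_\alpha(\partial_\alpha D-c_\alpha)^2$. Write

$$\partial_\alpha D-c_\alpha=(\partial_\alpha D-\kappa_\alpha\tilde a_\alpha)+\kappa_\alpha(\tilde a_\alpha-\mathbf E\tilde a_\alpha).$$

By Lemma 5(i), the second summands contribute $\preceq\epsilon^2\eta^2$. By Lemma 4, the first summands with $\alpha\in T$ contribute $\preceq\epsilon+M^2\|\kappa\|^2\preceq\epsilon$.

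It remains to treat the first summands with $\alpha\notin T$. Their squares always sum to $\preceq n$, so the exceptional masks of Lemma 5(ii) are negligible. For all other masks, $|a_\alpha|\le M/2$ for every $\alpha$. Hence $\alpha\notin T$ implies $M<|\tilde a_\alpha|\le2|\Delta a_\alpha|$, and Eq. (6) gives

$$|T^c|\le\sum_{\alpha\notin T}\tilde a_\alpha^2\le Cr^2.$$

For these masks, Lemma 5(ii) and Cauchy–Schwarz yield

$$\sum_{\alpha\notin T}(\partial_\alpha\tilde F-\kappa_\alpha\tilde a_\alpha)^2\preceq\epsilon^2\eta^2,\qquad\sum_{\alpha\notin T}(\partial_\alpha F)^2\le Cr\Big(\sum_\alpha(\partial_\alpha F)^4\Big)^{1/2}.$$

The last expression has mean at most $C\epsilon\sqrt\Xi\preceq\epsilon$. In total we obtain $\epsilon+\epsilon^2\eta^2\preceq\epsilon+r^6/n^2$. ∎

## B. On Linear Networks

We prove the exclusion in Theorem 2. Let $\phi(u)=u$, and define

$$Q^{\lambda\nu}=q^{\lambda-\nu-1}A^\lambda\cdots A^{\nu+1}\quad(1\le\nu<\lambda\le k+1),\qquad Q^{\nu0}=\mathbf Ef^\nu/\sqrt n.$$

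Expand $F$ in the centered mask variables. For layers $\nu_1<\dots<\nu_l$, the coefficient of $\prod_{s=1}^l(z_{j_s}^{\nu_s}-q)$ is

$$\sqrt n\;Q^{k+1,\nu_l}_{j_l}\,Q^{\nu_l\nu_{l-1}}_{j_lj_{l-1}}\cdots Q^{\nu_2\nu_1}_{j_2j_1}\,Q^{\nu_10}_{j_1}.\tag{12}$$

No other non-constant monomials occur. Distinct monomials are orthogonal and have second moment at most one.

On $\Omega$, each matrix $Q$ satisfies $\|Q\|\le C$ and $\|\Delta Q\|\le C\epsilon$. Given the lower layers, its entries are centered Gaussians with variance at most $C/n$. W.h.p. they are therefore all bounded by $\log n/\sqrt n$.

Each coefficient of $D$ is a sum of products of the form (12), in which a non-empty subset of the $l+1$ factors is replaced by the corresponding $\Delta Q$. Fix the layers and the subset. The sum of the squared products over $j_1,\dots,j_l$ equals the matrix product $n\,N_l\cdots N_0$, where $N_s$ is the entrywise square of the respective factor. The row and column sums of $N_s$ are at most $C$. If the factor was replaced, they are at most $C\epsilon^2$.

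If all factors were replaced, the product is at most $Cn\epsilon^{2l+2}=Cr^2\epsilon^{2l}$. Otherwise, pick a factor $N_s$ that was not replaced and bound its entries by $\log^2n/n$. With $\mathbf 1$ the all-ones vector,

$$n\,N_l\cdots N_0\le\log^2n\;(N_l\cdots N_{s+1}\mathbf 1)(\mathbf 1^\top N_{s-1}\cdots N_0)\le C\epsilon^2\log^2n.$$

The part of $D$ of degree at least $m$ thus has second moment at most

$$C\Big(\frac{r^{2m+2}}{n^m}+\frac{r^2\log^2n}n\Big),$$

which tends to zero for $r\ll n^{m/(2m+2)}$.

Now let $\mu$ be a law that is not excluded. The identity activation satisfies (S), so the argument of Appendix A shows that $\mu$ is the law of $\sigma G+V$, where $V$ is a weak limit of translates of $D$. By the last estimate, $V$ is also a weak limit of polynomials of degree at most $m-1$. Then (T2) gives $\|V\|_{L^s}\le C_\mu s^{(m-1)/2}$ for all $s\ge2$, and Markov's inequality gives the stated tail bound.

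Finally, consider the event that $G_0>0$ and $G_i>t^{1/m}$ for $1\le i\le m$. It shows that

$$\mathbb P(\sigma G_0+G_1\cdots G_m>t)\ge\exp(-Ct^{2/m})$$

for large $t$. This law violates the tail bound and is therefore excluded. ∎
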